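# Sharp Discrepancy Bounds for Learning Bayesian Networks from an Imperfect Expert's Posterior Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm ALPP of Xiang, Beddoes and Poole [1990] learns a Bayesian network of diameter 1 from an expert's posterior probabilities. Its limiting error under an imperfect expert was left open. Suppose the network has $n$ nodes and each of the expert's local distributions is in error by at most $\varepsilon$. For networks of bounded degree with probabilities bounded away from zero, we show that the worst-case error of ALPP has order $\min(1,\varepsilon\sqrt n)$. For the same networks and the same data, we give a new algorithm whose limiting error has the optimal order $\varepsilon$, independently of $n$. Without the degree bound this improvement is impossible: with one many-valued disease, every algorithm has worst-case error at least of order $\min(1,\varepsilon\sqrt n)$ in the prior. A bound independent of $n$ is also impossible for Gaussian networks of degree 3.

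## 1 Introduction

A diagnostic Bayesian network stores priors of diseases and forward conditional probabilities (FCPs) of symptoms given diseases. With confirmed diagnoses these numbers can be learned by counting [Canonne *et al.* 17]. For domains where confirmation is unavailable, Xiang, Beddoes and Poole proposed the Algorithm of Learning by Posterior Probability (ALPP), which weights each count by an expert's posterior probability (PP) [Xiang *et al.* 90].

They proved that ALPP recovers the true network from a perfect expert, and that its limit depends continuously on the expert's numbers. They left the form of this dependence open. In their two simulations with imperfect experts, on a five-node network, the learned errors were comparable to the expert's. We ask whether this persists in large networks, for ALPP or for any other algorithm.

Let the network have $n$ nodes and let the expert's maximum error be $\varepsilon$. Table 1 gives the worst-case error that remains after unlimited training. Its first row assumes a fixed degree bound of at least 4 and a fixed, sufficiently small, positive lower bound on the stored probabilities.

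| Networks | ALPP | Best algorithm |
|---|---|---|
| Bounded degree, probabilities bounded away from 0 | $\Theta(\min(1,\varepsilon\sqrt n))$ | $\Theta(\varepsilon)$ |
| One disease with any number of values, binary symptoms, FCPs in $[\frac14,\frac34]$, expert's prior exact; error measured in the learned prior | $\Theta(\min(1,\varepsilon\sqrt n))$ | $\Theta(\min(1,\varepsilon\sqrt n))$ |

Table 1: Summary of Theorems 1–3

Several lines of later work bear on the question. The limit of ALPP is one population step of the EM algorithm [Dempster *et al.* 77], started at the expert's network. Local contraction results for EM [Bauer *et al.* 97] [Balakrishnan *et al.* 17] require nondegeneracy conditions and use Euclidean or model-dependent norms. They do not bound the maximum error uniformly in $n$. Dobrushin's comparison theorem and its extensions [Rebeschini and van Handel 14] give bounds independent of size, but would require weak dependence in the posterior. We assume neither weak dependence nor identifiability from symptoms alone. Henrion *et al.* [1996] found experimentally that diagnosis tolerates random errors in the stored numbers; our concern is the worst case.

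Learning from PPs is now usually called distillation. Zhao and Zhu [2023] determine its minimax rates on finite domains when the teacher is itself the target. Dao *et al.* [2021] and Yamamoto and Wainwright [2026] reduce the effect of a biased teacher, and the latter prove a separation from direct imitation. Both corrections use true labels, which are never available here.

Section 2 describes the setting. Section 3 presents the new algorithm and section 4 bounds its error. Section 5 gives the lower bounds, first for ALPP and then for all algorithms.

## 2 Learning from an Imperfect Expert

As in [Xiang *et al.* 90], there are three networks on one known DAG $D$: the real world $P_r$, the expert $P_e$ and the system $P_s$. Every arc goes from a disease $H_i$ to a symptom $V_j$, and no node is isolated. Thus
$$P(h,v)=\prod_i p(h_i)\prod_j p(v_j|h),$$
where $p(v_j|h)$ depends only on the parents of $V_j$. Cases are independent. Each consists of symptoms $v$ drawn from $P_r$, together with the expert's joint PP distribution $P_e(\cdot|v)$. A *learner* is any rule, possibly randomized, that produces $P_s$ from the cases.

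For each symptom, ALPP adds the expert's PP of each parent configuration to the count of that configuration, and to its joint count with the observed symptom value. By the strong law of large numbers, its priors and FCPs converge almost surely to the corresponding marginal and conditional probabilities of
$$Q(h,v)=P_r(v)\,P_e(h|v). \tag{1}$$
We call the network with these priors and FCPs $P_{\rm ALPP}$.

A learner cannot simply copy the expert's network, because the PPs do not determine it. Multiplying a joint distribution by $\exp\sum_j t_j(v_j)$ and normalizing leaves every PP unchanged. We call this standard operation a *tilt*. Only the symptom frequencies can distinguish one tilt from another, and they come from $P_r$ rather than $P_e$. The question is therefore whether a large tilt at one node can be concealed by small errors at many others.

## 3 The Algorithm for Learning by Local Odds (ALLO)

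We use the following terms.

- A *row* is the prior of one disease, or the distribution of one symptom given one configuration of its parents.
- $\mathrm{dist}_x(P,P')$ is the largest total variation distance between corresponding rows at node $x$.
- $\|P-P'\|=\max_x\mathrm{dist}_x(P,P')$. For binary variables this is the maximum error reported in [Xiang *et al.* 90].
- The expert is *$\varepsilon$-accurate* if $\|P_e-P_r\|\le\varepsilon$.
- A network is *$(d,\gamma)$-bounded* if each node has at most $d$ neighbors and each entry of each row is at least $\gamma>0$. Each variable then has at most $1/\gamma$ values.
- $B(x,r)$ is the set of nodes within distance $r$ of $x$, ignoring arc directions.

Fix $d$ and $\gamma$, and put
$$\Lambda=32d/\gamma,\qquad m=\lceil \Lambda d^2\ln(2\gamma^{-d^2})\rceil,\qquad R=2m+4.$$
In sections 3 and 4, "bounded" and $O(\cdot)$ refer to constants depending only on $d$ and $\gamma$.

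If $h$ and $h'$ differ only at $H_i$, then
$$\ln\frac{P(h|v)}{P(h'|v)}=\ln\frac{p(h_i)}{p(h'_i)}+\sum_{k\text{ child of }i}\ln\frac{p(v_k|h)}{p(v_k|h')}. \tag{2}$$
We call these numbers the *local odds* of $H_i$. They are the usual single-site description of a Markov field [Besag 74]. They involve only $H_i$, its children and their parents, so they form a table of bounded size.

The *local statistics* at a node $x$ consist of the local odds of the diseases in $B(x,R)$ and the joint distribution of the symptoms in $B(x,R)$. The distance between two sets of local statistics is the larger of the maximum difference in local odds and the $\ell_1$ distance between the symptom distributions. For two networks we write this distance as $\Delta_x(P,P')$.

The local statistics depend only on the rows in $B(x,R+1)$. For $(d,\gamma)$-bounded networks there is a constant $K_1$ such that
$$\Delta_x(P,P')\le K_1\max_{y\in B(x,R+1)}\mathrm{dist}_y(P,P'). \tag{3}$$

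ALLO is given $D$, $d$ and $\gamma$, but not $\varepsilon$. It has two stages.

**Recording.** For each node $x$, keep the empirical distribution of the symptoms in $B(x,R)$. Whenever the children of a disease show a new combination of values, read the corresponding local odds from the expert's PPs, using the left side of (2).

**Fitting.** After $c$ cases, start from any $(d,\gamma)$-bounded network $P^0$. If a table of local odds is incomplete, return $P^0$. Otherwise put $\eta=\gamma^2/(8K_0K_1)$, with $K_0$ from Lemma 1 below. Perform rounds $s=0,\dots,\lceil\log_2c\rceil-1$, with $\rho_s=2^{-s}$:

1. Call a distribution a *candidate* for a row of $P^s$ if its entries are at least $\gamma$, it is within total variation distance $\rho_s$ of that row, and its entries differ from those of the row by integer multiples of $\eta\rho_s$.
2. Separately for each node $x$, choose candidates for all rows in $B(x,R+1)$ so that the local statistics at $x$ are as close as possible to the recorded ones.
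3. Form $P^{s+1}$ by taking the rows at each node $x$ from the choice made for $x$.

The last network is returned as $P_s$.

Each search in step 2 has bounded size. Hence recording takes $O(n)$ operations and PP look-ups per case, and fitting takes $O(n\log c)$ operations.

## 4 Convergence of the algorithm

The main step is to show that a tilt cannot be concealed. The idea is as follows. If a tilt changed no local symptom frequency, its total over $V_j$ and the nearby symptoms would behave like a function of distant symptoms. It would therefore be independent of $V_j$. But when this total takes its largest value, the tilt at $V_j$ must do so too. A high moment makes the conflict quantitative.

**Lemma 1** *There is a constant $K_0=K_0(d,\gamma)$ such that, for any two $(d,\gamma)$-bounded networks $P,P'$ on $D$ and any node $x$,*
$$\mathrm{dist}_x(P,P')\le\frac18\max_{y\in B(x,R+1)}\mathrm{dist}_y(P,P')+K_0\,\Delta_x(P,P').$$

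Proof:

Write $\rho$ for the maximum on the right and $\delta=\Delta_x(P,P')$. Let $E$ and $E'$ denote expectation under $P$ and $P'$. Put
$$g_i(h)=\ln\frac{p'(h_i)}{p(h_i)},\qquad g_k(v_k,h)=\ln\frac{p'(v_k|h)}{p(v_k|h)}.$$
In $B(x,R+1)$ these have absolute value at most $\rho/\gamma\le1/\gamma$. If $H_i\in B(x,R)$ and $h,h'$ differ only at $H_i$, then (2) gives, for every $v$,
$$\Big|g_i(h)-g_i(h')+\sum_{k\text{ child of }i}\big(g_k(v_k,h)-g_k(v_k,h')\big)\Big|\le\delta. \tag{4}$$

(1) Extracting the tilt.

Fix a disease configuration $h^0$. For each symptom $V_k\in B(x,R-1)$, let $v_k^0$ minimize $g_k(\cdot,h^0)$, and put
$$t_k(v_k)=g_k(v_k,h^0)-g_k(v^0_k,h^0)\ge0,\qquad \tau_k=\max t_k\le 2\rho/\gamma.$$
Subtract two instances of (4) that differ only in the value of $V_k$. This shows that $g_k(v_k,h)-g_k(v_k^0,h)$ changes by at most $2\delta$ when one parent of $V_k$ changes. Hence, for all $h$,
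$$|g_k(v_k,h)-g_k(v_k^0,h)-t_k(v_k)|\le2d\delta. \tag{5}$$

(2) Reduction to the tilt at one symptom.

The log ratio of two distributions is somewhere nonnegative and somewhere nonpositive. Its absolute value is therefore at most its oscillation (maximum minus minimum). Its largest absolute value in turn bounds the total variation distance.

Thus (5) gives $|g_k|\le\tau_k+4d\delta$. If $x$ is a symptom, let $V_j=x$. If $x$ is a disease, let $V_j$ be its child with the largest $\tau_j$, and bound the oscillation of $g_x$ by (4). In both cases, with $\tau=\tau_j$,
$$\mathrm{dist}_x(P,P')\le2d\tau+9d^2\delta.$$
If $\tau\le\rho/(16d)$, the lemma follows. We may therefore assume that $\tau>0$ and that $\tau_k\le\Lambda\tau$ throughout $B(x,R-1)$. It remains to show $\tau=O(\delta)$.

(3) Approximate absence of correlation.

For $1\le r\le m+1$, let $S_r$ be the set of symptoms within distance $2r$ of $V_j$. These sets lie in $B(x,R-1)$. Put $T_r=\sum_{k\in S_r}t_k(V_k)$, so that $0\le T_r=O(\tau)=O(1)$.

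Let $1\le r\le m$ and $\kappa_r=E[e^{-T_{r+1}}]$. We claim that every function $F$ of the symptoms in $S_r$ satisfies
$$E[Fe^{-T_{r+1}}]=\kappa_rE[F]+O(\delta\|F\|_\infty). \tag{6}$$

Let $I$ be the set of parents of $S_{r+1}$, and $J\subseteq I$ the set of parents of $S_r$. The log likelihood ratio of $P'$ to $P$ on the variables in $I\cup S_{r+1}$ is the bounded function
$$G(h,v)=\sum_{i\in I}g_i(h)+\sum_{k\in S_{r+1}}g_k(v_k,h).$$
By (5), $G(h,v)=T_{r+1}+G(h,v^0)+O(\delta)$. Every child of a disease in $J$ belongs to $S_{r+1}$. So by (4), resetting one such disease to its value in $h^0$ changes $G(h,v^0)$ by at most $\delta$. Resetting all of them gives
$$G=T_{r+1}+\psi+O(\delta),$$
where $\psi$ is a bounded function of the diseases in $I\setminus J$. These diseases are independent of $F$ under $P$. The exponential is Lipschitz on bounded intervals, so
$$E'[Fe^{-T_{r+1}}]=E[Fe^{G-T_{r+1}}]=E[F]\,E[e^\psi]+O(\delta\|F\|_\infty).$$
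The two symptom distributions on $S_{r+1}$ are within $\delta$ in $\ell_1$, so $E'$ may be replaced by $E$ on the left. Taking $F=1$ then gives $E[e^\psi]=\kappa_r+O(\delta)$. This proves (6).

(4) Moving the tilt outward.

Put
$$Y=e^{T_1}-1,\qquad U_r=\kappa_r^{-1}e^{T_1-T_{r+1}}-1.$$
Both are uniformly $O(\tau)$, and $U_r$ depends only on the symptoms in $S_{r+1}\setminus S_1$. Apply (6) to $Fe^{T_1}$ and divide by $\kappa_r$, which is bounded away from zero. For every function $F$ of the symptoms in $S_r$, this gives
$$E[FY]=E[FU_r]+O(\delta\|F\|_\infty). \tag{7}$$

Let
$$f=1-\frac{\mathbf 1\{V_j=v_j^0\}}{P(V_j=v_j^0)},$$
so that $E[f]=0$ and $\|f\|_\infty\le1/\gamma$. For $r=1,\dots,m$, use (7) with $F=fY^{m-r}U_1\cdots U_{r-1}$. This function depends only on $S_r$ and has norm $O(\tau^{m-1})$. The resulting equations telescope to
$$E[fY^m]=E[fU_1\cdots U_m]+O(\delta\tau^{m-1}).$$
The symptoms outside $S_1$ share no parent with $V_j$, so they are jointly independent of it. The first term on the right therefore vanishes, and
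$$E[fY^m]=O(\delta\tau^{m-1}). \tag{8}$$

(5) The largest value of the tilt.

We have $|S_1|\le d^2$, so $\sigma=\sum_{k\in S_1}\tau_k$ lies between $\tau$ and $\Lambda d^2\tau$. The variable $Y$ is nonnegative. It takes its maximum $y=e^\sigma-1\ge\tau$ with probability at least $\gamma^{d^2}$. When $V_j=v_j^0$, convexity gives
$$Y\le e^{\sigma-\tau}-1\le\Big(1-\frac{\tau}{\sigma}\Big)y\le\Big(1-\frac1{\Lambda d^2}\Big)y.$$
By the choice of $m$,
$$E[fY^m]=E[Y^m]-E[Y^m|V_j=v_j^0]\ge y^m\big(\gamma^{d^2}-e^{-m/(\Lambda d^2)}\big)\ge\tfrac12\gamma^{d^2}\tau^m.$$
Comparison with (8) gives $\tau=O(\delta)$. □

**Theorem 1** *Let $P_r$ and $P_e$ be $(d,\gamma)$-bounded, and let the expert be $\varepsilon$-accurate. There is a constant $K=K(d,\gamma)$ such that, for every $0<\beta<1$, the output of ALLO after $c$ cases satisfies*
$$\|P_s-P_r\|\le K\left(\varepsilon+\sqrt{\frac{\ln(2n/\beta)}{c}}\right)$$
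*with probability at least $1-\beta$.*

Proof:

(1) Recording.

There are $O(n)$ recorded frequencies. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ every recorded distribution has $\ell_1$ error $O(\sqrt{\ln(2n/\beta)/c})$. Assume this event.

If this error bound is at least $\gamma^d$, the theorem is trivial for large $K$. Otherwise every combination of values of the children of every disease has occurred, and the tables are complete. By (2), the expert's local odds are within $2(d+1)\varepsilon/\gamma$ of the true ones. So at every node the recorded statistics are within
$$\delta_0=O\big(\varepsilon+\sqrt{\ln(2n/\beta)/c}\big)$$
of those of $P_r$.

(2) One round.

Suppose $\|P^s-P_r\|\le\rho_s$, as holds for $s=0$. A true row is obtained from the current row by at most $\gamma^{-2}$ transfers of mass from entries that decrease to entries that increase. Round each transfer down to a multiple of $\eta\rho_s$. The result lies entrywise between the two rows. It is therefore a candidate, and it is within $\eta\rho_s/\gamma^2$ of the true row.

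By (3), the choice made for $x$ has local statistics within $\delta_0+\rho_s/(8K_0)$ of the recorded ones. Complete it to a network $P'$ using the other rows of $P^s$. Then
$$\|P'-P_r\|\le2\rho_s,\qquad \Delta_x(P',P_r)\le2\delta_0+\rho_s/(8K_0).$$
Applying Lemma 1 at each node gives
$$\|P^{s+1}-P_r\|\le\tfrac38\rho_s+2K_0\delta_0.$$
This is at most $\rho_{s+1}$ whenever $\rho_s\ge16K_0\delta_0$.

(3) All rounds.

If every round has $\rho_s\ge16K_0\delta_0$, the final error is at most $1/c$. Otherwise consider the first round with $\rho_s<16K_0\delta_0$. The error before it is at most $\rho_s$. This round and all later ones together move each row by at most $2\rho_s$. The final error is then at most $48K_0\delta_0$. □

Taking $\beta=c^{-2}$ and applying the Borel–Cantelli lemma gives $\limsup_c\|P_s-P_r\|\le K\varepsilon$ almost surely. The limiting distance to $P_e$ is then at most $(K+1)\varepsilon$.

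No learner improves on the order $\varepsilon$. For $\varepsilon,\gamma\le1/4$, take symptoms that ignore their parents, and a binary disease to which the expert assigns prior $1/2$. The true priors $1/2+\varepsilon$ and $1/2-\varepsilon$ produce identically distributed cases.

## 5 Lower bounds

We first determine the discrepancy of ALPP on the networks of Theorem 1. In the example, the expert knows every FCP exactly and slightly overestimates each prior. ALPP concentrates these small errors in the FCPs of one symptom.

**Theorem 2** *(a) If $P_r$ and $P_e$ are $(d,\gamma)$-bounded and the expert is $\varepsilon$-accurate, then*
$$\|P_{\rm ALPP}-P_r\|\le2\gamma^{-d-1/2}\,\varepsilon\sqrt n.$$

*(b) There are absolute constants $\gamma_0,C_0>0$ with the following property. For every $L\ge2$ and $\varepsilon>0$ there are binary $(4,\gamma_0)$-bounded networks $P_r,P_e$ on a planar DAG with $n=3L^2-2L+1$ nodes, such that the expert is $\varepsilon$-accurate and has exact FCPs, but some FCP of $P_{\rm ALPP}$ is in error by at least $C_0\min(1,\varepsilon\sqrt n)$.*

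Proof:

(1) Upper bound.

The Kullback–Leibler divergence between corresponding rows is at most their $\chi^2$ divergence, which is at most $2\varepsilon^2/\gamma$. By equation (1) and the chain rule,
$$\mathrm{KL}(P_r\|Q)\le\mathrm{KL}(P_r\|P_e)\le2n\varepsilon^2/\gamma. \tag{9}$$
By Pinsker's inequality, $P_r$ and $Q$ are within $\varepsilon\sqrt{n/\gamma}$ in total variation. A parent configuration has $P_r$-probability at least $\gamma^d$, so conditioning on it multiplies this bound by at most $2\gamma^{-d}$. This proves (a).

(2) The example.

All variables take values $\pm1$. Place a disease at each vertex of the $L\times L$ grid, with $H_1$ at a corner. Each grid edge $ik$ has a symptom $V_{ik}$, which equals $H_iH_k$ except with probability $\gamma_0=10^{-6}$. One further symptom $W$ has the single parent $H_1$ and equals it with probability $3/4$.

For $0\le a\le1$, let $P_a$ have these FCPs and priors $p(h_i)\propto e^{ah_i/L}$. This network is planar and $(4,\gamma_0)$-bounded. Take
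$$P_r=P_a,\quad P_e=P_b,\qquad a=10^{-6},\quad b=a+\min(a,\varepsilon L).$$
The priors differ by at most $(b-a)/(2L)\le\varepsilon$.

(3) A formula for the bias.

Let $E$ denote expectation under $P_0$. Let $\langle\cdot\rangle$ denote conditional expectation under $P_0$ given the edge symptoms only. This conditional distribution is symmetric under $h\mapsto-h$. Put
$$S=\frac1L\sum_iH_i,\qquad u_\theta=\frac{\langle H_1e^{\theta S}\rangle}{\langle e^{\theta S}\rangle},\qquad \chi=\langle H_1S\rangle,\qquad \Gamma=\langle e^{2|S|}\rangle.$$
Thus $u_\theta$ is the mean of $H_1$ under $P_\theta$ given the edge symptoms. By symmetry $\langle e^{\theta S}\rangle\ge1$. Also $1\le E[e^{\theta S}]\le e^{\theta^2/2}$ for all real $\theta$.

The edge symptoms under $P_a$ have density $\langle e^{aS}\rangle/E[e^{aS}]$ relative to $P_0$. Given them, $W=w$ has probability $(2+wu_a)/4$. The expert's posterior mean of $WH_1$ is then $(1+2wu_b)/(2+wu_b)$. Summing over $w=\pm1$ gives
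$$\frac12-E_Q[WH_1]=E[\omega\,u_b(u_b-u_a)],\qquad \omega=\frac{3\langle e^{aS}\rangle}{2E[e^{aS}]\,(4-u_b^2)}.$$
Here $1/5\le\omega\le\Gamma$.

As a function of $\theta$, we have $u_0=0$ and $u'_0=\chi$. The second derivative is the conditional joint cumulant of $(H_1,S,S)$ under $P_\theta$. Since $S^2\le e^{|S|}$, for $0\le\theta\le1$ we have
$$|u''_\theta|\le2\langle S^2e^{\theta S}\rangle/\langle e^{\theta S}\rangle\le2\Gamma.$$
Hence $u_b/b$ and $(u_b-u_a)/(b-a)$ are both within $2b\Gamma$ of $\chi$. Their product is at least $\chi^2/2-12b^2\Gamma^2$. Jensen's inequality gives $E[\Gamma^3]\le E[e^{6|S|}]\le2e^{18}$. Therefore
$$\frac12-E_Q[WH_1]\ge b(b-a)\Big(\frac{E[\chi^2]}{10}-24e^{18}b^2\Big). \tag{10}$$

(4) Long-range correlation in the posterior.

We show $E[\chi^2]\ge1/4$. This step uses two known devices: gauge symmetry [Nishimori 81], and the Peierls argument for decoding on a grid [Dennis *et al.* 02] (see also [Abbe *et al.* 18]).

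For $k\ne1$, reverse the sign of $H_k$ and of the symptoms on its edges. This preserves $P_0$, reverses $\langle H_1H_k\rangle$, and fixes $\langle H_1H_i\rangle$ for $i\ne k$. These variables are therefore orthogonal, and
$$E[\chi^2]=L^{-2}\sum_iE[\langle H_1H_i\rangle^2].$$
By the Cauchy–Schwarz inequality, it suffices to guess each $H_1H_i$ from the edge symptoms with error probability at most $1/4$.

Let $\hat h$ be a configuration violating the fewest equations $h_ih_k=V_{ik}$. Call an edge *noisy* if the true $H$ violates its equation. Suppose $\hat h_1\hat h_i\ne H_1H_i$. Then the edges whose products differ under $\hat h$ and $H$ separate vertex 1 from vertex $i$. Take a minimal separating subset $C$, of size $\ell$.

The set $C$ is the edge boundary of a vertex set. Reversing $\hat h$ on that vertex set gives the products on $C$ their true values and changes no others. This cannot reduce the number of violations, so at least half of $C$ is noisy. For fixed $C$ that event has probability at most $(2\sqrt{\gamma_0})^\ell$.

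To count the possible $C$, note that $C$ is a simple cycle of the planar dual. Its edges can be listed so that consecutive ones share a unit square. Thus $C$ lies in a rectangle with sides of length at most $\ell$. Either the rectangle contains vertex 1 or $i$, or its removal disconnects the grid. In the latter case it reaches two opposite sides, so $\ell\ge L-1$. In both cases $C$ lies within maximum-norm distance $\ell$ of vertex 1 or $i$.

There are thus at most $36\ell^2$ choices for the first edge, two for the first square, and three for each further edge. The error probability is at most
$$\sum_{\ell\ge1}24\ell^2(6\sqrt{\gamma_0})^\ell<\frac14.$$

(5) Conclusion.

Since $b\le2\cdot10^{-6}$, the right side of (10) is at least $a\min(a,\varepsilon L)/80$. On the other hand,
$$\frac12-E_Q[WH_1]=2\sum_{h=\pm1}Q(H_1=h)\Big(\frac34-Q(W=h|H_1=h)\Big).$$
So an FCP of $W$ is in error by at least $a\min(a,\varepsilon L)/160$. Finally, $L\ge\sqrt{n/3}$. □

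The expert's FCPs are exact, so (b) bounds the distance from $P_e$ as well as from $P_r$. With $\varepsilon=n^{-1/2}$, the expert's error and the limiting error of ALLO tend to zero as the network grows, while that of ALPP does not.

When a disease may have many symptoms, the factor $\sqrt n$ affects every learner. The next example combines a tilt with the familiar fact that relabeling a hidden variable preserves the observed distribution [Allman *et al.* 15]. The tilt is chosen to move the prior exactly as a cyclic relabeling does.

**Theorem 3** *Let $0<\varepsilon\le1/8$, and let $M\ge1$ and $q\ge2$ be integers with $q\varepsilon\sqrt M\le2$. Let $D$ have one $q$-valued disease and $M$ binary symptoms. There are two pairs of world and expert such that:*

- *all FCPs lie in $[1/4,3/4]$ and all prior probabilities are at least $1/(2q)$;*
- *each expert is $\varepsilon$-accurate and has the exact prior of its world;*
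- *the two pairs produce identically distributed cases;*
- *the priors of the two worlds are at total variation distance at least $qM\varepsilon^2/512$.*

Proof:

(1) Construction.

Let the disease take values modulo $q$ and the symptoms values $\pm1$. Put
$$s=\frac{qM\varepsilon^2}{32},\qquad \varphi(h)=s\cos\frac{2\pi h}q,\qquad \mu(h)=\frac{e^{\varphi(h)/M}-1}{\varepsilon}.$$
Since $\sum_h\varphi(h)=0$, there is a distribution $w$ with $w(h+1)=w(h)e^{\varphi(h)}$ for every $h$ modulo $q$. Since $sq\le1/8$, each $w(h)$ is at least $1/(2q)$. The exponential has derivative at most 2 on $[-s,s]$, so
$$|\mu(h)|\le\frac{2s}{M\varepsilon}\le\frac18,\qquad |\mu(h+1)-\mu(h)|\le\frac{4\pi s}{qM\varepsilon}<\frac\varepsilon2.$$
Define three networks:

| Network | Prior of $h$ | Mean of each symptom given $h$ |
|---|---|---|
| $A$ | $w(h)$ | $\mu(h)$ |
| $A'$ | $w(h+1)$ | $\mu(h+1)$ |
| $A''$ | $w(h+1)$ | $(\mu(h)+\varepsilon)/(1+\varepsilon\mu(h))$ |

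The pairs $(P_r,P_e)$ are $(A,A)$ and $(A',A'')$.

(2) Accuracy.

The means in $A''$ exceed those in $A$ by $\varepsilon(1-\mu^2)/(1+\varepsilon\mu)\le64\varepsilon/63$. Hence all means lie in $[-1/2,1/2]$. The means in $A'$ and $A''$ differ by less than $2\varepsilon$, so their FCPs differ by less than $\varepsilon$.

(3) Identical cases.

The network $A'$ is a relabeling of $A$, so both have the same symptom distribution. The FCPs of $A''$ are
$$\frac{1+v_j\mu(h)}2\cdot\frac{1+\varepsilon v_j}{1+\varepsilon\mu(h)}.$$
Since $(1+\varepsilon\mu(h))^M=w(h+1)/w(h)$, it follows that
$$A''(h,v)=A(h,v)\prod_j(1+\varepsilon v_j).$$
Thus $A$ and $A''$ give the same PPs.

(4) Separation.

The distance between the priors is
$$\frac12\sum_hw(h)|e^{\varphi(h)}-1|\ge\frac1{8q}\sum_h|\varphi(h)|\ge\frac s{8q}\sum_h\cos^2\frac{2\pi h}q\ge\frac s{16}.\qquad\square$$

In one of the two worlds, any learner misses the prior by at least half this distance with probability at least $1/2$, however many cases it sees. For arbitrary $M$ and $\varepsilon\le1/8$, apply the theorem with $\varepsilon'=\min(\varepsilon,M^{-1/2})$ and $q=\lfloor2/(\varepsilon'\sqrt M)\rfloor$. The unavoidable error is at least
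$$\min(1,\varepsilon\sqrt M)/1024.$$
Conversely, when the expert's prior is exact and the FCPs lie in $[1/4,3/4]$, the calculation in (9) gives $\mathrm{KL}(P_r\|Q)\le8M\varepsilon^2$. ALPP then learns the prior to within $2\varepsilon\sqrt M$, for any $q$. This proves the second row of Table 1. Taking $q=2$ instead gives the lower bound $\min(1,M\varepsilon^2)/512$ for binary networks.

The proof of Lemma 1 used a largest value of the tilt. Our last example shows that bounded degree alone would not have sufficed.

**Theorem 4** *Fix $0<\theta<1/2$ and $\varepsilon>0$. There are arbitrarily large linear Gaussian networks of diameter 1 and degree at most 3 with the following property. The coefficients and positive variances are known, and their values depend only on $\theta$. The expert's intercepts are within $\varepsilon$ of the true ones. Yet every learner, for one of two such pairs of world and expert, misses some intercept by at least $\varepsilon n^\theta/4$ with probability at least $1/2$.*

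Proof:

Put $\lambda=2^{-\theta}$. On the complete binary tree of depth $L\ge1$, give each vertex $x$ a symptom $V_x$, and each non-root vertex a disease $H_x\sim N(\mu_x,1)$. Writing $x0,x1$ for the children of $x$ in the tree, let
$$V_x=\alpha_x+\sqrt2H_x-H_{x0}-H_{x1}+N(0,\sigma_x^2),$$
with nonexistent terms omitted. The intercepts are the $\mu_x$ and $\alpha_x$. The noise variance is $\sigma_0^2=2(\sqrt2\lambda-1)$ at the root and $\sigma^2=(\sqrt2/\lambda)(\sqrt2\lambda-1)^2$ elsewhere.

Let $A$ have all intercepts zero. Tilt it by $\exp\sum_xt_xV_x$, where $t_x=\varepsilon\lambda^{\mathrm{depth}(x)-L}/\sigma_0^2$. The exponent is linear in the independent diseases and noises, so the tilt only shifts their means. It yields a network $A''$ with the same PPs as $A$ and with
$$\alpha_x=\sigma_x^2t_x,\qquad \mu_x=(\sqrt2-1/\lambda)t_x.$$
Under $A''$ the mean of $V_x$ is:

- $t_x[\sigma_0^2-2\lambda(\sqrt2-1/\lambda)]=0$ at the root;
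- $t_x[\sigma^2+(\sqrt2-2\lambda)(\sqrt2-1/\lambda)]=0$ at other internal vertices;
- $t_x[\sigma^2+\sqrt2(\sqrt2-1/\lambda)]=t_x\sigma_0^2=\varepsilon$ at the leaves.

Obtain $A'$ from $A''$ by lowering $\alpha_x$ by $\varepsilon$ at each leaf. The symptoms under $A$ and $A'$ are centered Gaussian vectors with the same covariance. So the pairs $(A,A)$ and $(A',A'')$ produce identically distributed cases. The root intercepts of the two worlds differ by $\varepsilon2^{\theta L}$. This is at least $\varepsilon n^\theta/2$, since $n<2^{L+2}$. □

## 6 Remarks

On $(d,\gamma)$-bounded networks, ALPP can multiply the expert's error by a factor of order $\sqrt n$, and the same cases suffice to remove that factor. Theorems 3 and 4 give two settings in which no learner can obtain a factor independent of size. We add some comments on scope.

- Theorem 1 uses the expert only through the recorded local odds. It remains valid if these are within $O(\varepsilon)$ of the true ones but are rounded, or come from no single network.

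- ALLO reads ratios of joint PPs. These are supplied in the model of [Xiang *et al.* 90], although ALPP retains only their marginals on each parent set.

- The constants in Theorem 1 are very large, and those in Theorem 2(b) very small. The results determine the dependence on $n$ and $\varepsilon$; they do not show that ALLO is preferable at practical sizes. Theorem 3 with $q=2$ and $\varepsilon=M^{-1/2}$ shows that $K(d,1/4)$ must grow at least as fast as $\sqrt d$. Its true growth remains open.

- For a disease with a fixed number of values, a gap remains between our lower bound of order $\varepsilon+M\varepsilon^2$ and the upper bound of order $\varepsilon\sqrt M$, when $\varepsilon\sqrt M$ is small.

- All the bounds concern the stored probabilities. They do not assert that the system and the expert order the diseases identically.
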